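# A Square-Root Law for the Local Sample Size in Distributed Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate likelihood of Jordan, Lee and Yang lets one machine imitate the full-data posterior using its own observations and a global gradient. Its guarantee fixes the dimension and rests on a Gaussian limit. We determine how many local observations such a machine needs when the dimension $d$ grows. Consider linear or logistic regression with $N$ observations, an unknown covariate distribution, and any log-concave prior on a bounded set. We show that about $d\sqrt m+m$ local observations and $O(\log N)$ gradient exchanges suffice to produce $m$ draws whose joint law, given the pooled data, is within $\varepsilon$ in total variation of $m$ independent draws from the exact posterior. The hidden factor is polylogarithmic in $N/\varepsilon$, and no Gaussian approximation is used. A lower bound for linear regression, valid for every protocol with this communication budget, matches up to logarithms.

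## 1 Introduction

How much of a dataset must one machine hold in order to sample from the posterior of the whole? For point estimation the analogous question has a good answer. Jordan, Lee and Yang (2016) add a linear term to the loss of one machine, so that its gradient at a pilot point equals the global gradient. Minimizing this *communication-efficient surrogate likelihood* (CSL) a few times recovers the global estimator. Later versions work with a local sample size $n$ comparable to the dimension $d$ (Fan, Guo and Wang, 2019).

The Bayesian side is less complete. Jordan, Lee and Yang show that the quasi-posterior built from the CSL is within about $n^{-1/2}$ of the posterior. Their proof fixes $d$ and passes through the Bernstein–von Mises theorem. They ask for a Bayesian method that works in high dimensions, and for a sharp lower bound on the local sample size.

Tracking the dimension in their argument meets two obstacles. First, the local Hessian has Frobenius error of order $d/\sqrt n$, so $m$ quasi-posterior draws are at relative entropy about $md^2/n$ from $m$ posterior draws. Second, the Laplace approximation generally needs a total sample size $N\gg d^2$ (Katsevich, 2023). Methods that merge local posterior samples (Neiswanger et al., 2014; Scott et al., 2016) also depend on approximate normality, or on density estimation in $d$ dimensions.

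We take up both questions for regression with log-concave priors. One machine must output $m$ draws that are jointly indistinguishable from independent posterior draws, and it may receive only a logarithmic number of $d$-dimensional vectors. Up to logarithmic factors, the necessary and sufficient local sample size is
$$
n\;\asymp\;\min\{N,\ d\sqrt m+m\}.
$$
Thus, for $n\le d^2$, the number of available draws grows *quadratically* in $n$. About $d^{3/2}$ observations yield $d$ draws, and about $d^2$ observations yield $d^2$ draws. The posterior may be far from Gaussian, and accuracy $\varepsilon$ costs only a power of $\log(1/\varepsilon)$.

The method uses one log-concave surrogate for a whole block of draws. It shares its data among the draws and couples them through a single auxiliary scalar. We prove that a Markov chain built from this surrogate turns an exact sample into a nearly independent one in logarithmically many steps. Repeating this makes the sample grow geometrically.

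The closest earlier work is on exact subsampling Monte Carlo. Maclaurin and Adams (2014) and Zhang and De Sa (2019) introduced state-dependent subsamples as auxiliary variables, and we build on that idea. The guarantee of Zhang and De Sa asks for a batch size quadratic in the total range of the factors. Gradient control variates are used by Bierkens et al. (2019), Cornish et al. (2019) and Prado et al. (2024). Chen et al. (2026) obtain high-accuracy draws from stochastic gradients at a cost governed by the squared norm of the gradient noise, which is of order $d^2$ per draw here. All of these methods spend fresh random observations on each draw, so their requirement is linear in $m$. Our batch size depends only on the fluctuation of one factor and the *operator* norm of the gradient covariance, and these grow more slowly.

Our use of a log-Sobolev inequality for a two-block Gibbs sampler follows the spirit of Chen et al. (2022). The lower bound is a tracing argument of the kind developed for differential privacy (Bun et al., 2014; Dwork et al., 2015), with an inverse-Wishart prior as in Narayanan (2023). A similar square root governs the reuse of data for adaptive queries (Bassily et al., 2016).

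Section 2 sets up the problem and motivates the surrogate. Section 3 gives the algorithms and theorems, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Posterior draws from distributed data

Let $z_1,\dots,z_N$ be i.i.d. observations. Machine $\mathcal M_1$ holds $n$ of them, and the rest are spread over other machines. With negative log-likelihoods $\ell_i(\theta)$ and prior density $\pi_0$, the posterior is
$$
\pi(\theta)\propto\pi_0(\theta)\exp\Big\{-\sum_{i=1}^N\ell_i(\theta)\Big\}.
$$
In one *round*, $\mathcal M_1$ announces a point and receives $O(d)$ sums over all observations evaluated there, such as the global gradient. If the sums are accumulated along a binary tree, each machine handles $O(d)$ numbers per round.

Let $\mathcal D$ be the pooled data, viewed as a multiset. If $\mathcal M_1$ outputs $\theta_1,\dots,\theta_m$, its *error* is
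$$
\mathbb E\; d_{\rm TV}\big(\mathrm{Law}(\theta_1,\dots,\theta_m\mid\mathcal D),\ \pi^{\otimes m}\big).\tag{1}
$$
When (1) is at most $\varepsilon$, every event involving the draws and the pooled data has the same probability, up to $\varepsilon$, as under a perfect centralized sampler. This includes the coverage of any credible set computed from the draws.

Given $\mathcal D$, the local sample is a uniformly random subset. Criterion (1) treats this allocation as part of the Monte Carlo randomness, whereas the bound of Jordan, Lee and Yang conditions on it.

The local sample lets $\mathcal M_1$ simulate a *stream* of $n$ i.i.d. uniform draws from all $N$ observations. After revealing $j$ distinct observations, it repeats one of them, chosen uniformly, with probability $j/N$. Otherwise it reveals a new local observation at random. Our algorithm accesses data only through this stream and the global sums.

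### 2.2 A coupled surrogate likelihood

This subsection is motivation only. For an anchor $\bar\theta$, put
$$
D_i(\theta)=\ell_i(\theta)-\ell_i(\bar\theta)-\langle\nabla\ell_i(\bar\theta),\theta-\bar\theta\rangle,
\qquad
\mu_0(\theta)=\pi_0(\theta)\exp\Big\{-\Big\langle\sum_i\nabla\ell_i(\bar\theta),\theta\Big\rangle\Big\}.\tag{2}
$$
Then $\pi\propto\mu_0\exp(-\sum_iD_i)$, and $\mu_0$ is known after one round. The CSL replaces $\sum_iD_i$ by $N/n$ times its local part.

**Example (Linear regression).** Take Gaussian covariates, unit noise and a flat prior. Let $H$ and $H_1$ be the global and local sample covariance matrices. The posterior is $\mathcal N(\hat\theta,(NH)^{-1})$, and the CSL anchored at $\hat\theta$ gives $\mathcal N(\hat\theta,(NH_1)^{-1})$. For posterior draws, $\sum_{r\le m}N(\theta_r-\hat\theta)^TH(\theta_r-\hat\theta)$ is $\chi^2_{md}$. For CSL draws its mean is
$$
md+m\Big(1-\frac nN\Big)\frac{d(d+1)}{n-d-1}.
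$$
When $n\le N/2$, this is off by many standard deviations unless $n\gtrsim d^{3/2}\sqrt m$. Averaging over the allocation is therefore not enough, and the surrogate must change.

For a block $\xi=(\theta_1,\dots,\theta_p)$, the target has the form
$$
\Pi(\xi)\propto\mu(\xi)e^{-\bar g(\xi)},\qquad \bar g=\sum_{i=1}^Nw_ig_i.\tag{3}
$$
Here $w$ is any positive probability vector, and for any fixed points $\theta^\circ_r$ we may take
$$
\mu(\xi)=\prod_{r=1}^p\mu_0(\theta_r),\qquad
g_i(\xi)=\frac1{w_i}\sum_{r=1}^p\{D_i(\theta_r)-D_i(\theta_r^\circ)\}.\tag{4}
$$
Given a batch $J_1,\dots,J_b$ of indices, we introduce a scalar $s$ and define the *coupled surrogate*
$$
\widetilde\Pi_J(\xi,s)\propto\mu(\xi)\,e^{-s}\prod_{l=1}^b\big(s-g_{J_l}(\xi)\big)_+ .\tag{5}
$$
It is log-concave whenever $\mu$ is log-concave and the $g_i$ are convex. If we ignore the positive parts and average over i.i.d. indices with law $w$, the product becomes $(s-\bar g)^b$. Integrating over $s\ge\bar g$ then returns (3).

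The positive parts are inactive when $b$ dominates every $|g_i|$. In regression, $D_i/w_i$ is of order $d$. If the $\theta_r^\circ$ are themselves posterior draws, $g_i$ is a sum of $p$ centered terms, and so has order $d\sqrt p$. This is the source of the square root.

## 3 Main results and their consequences

We first analyze the coupled surrogate for general convex losses, then apply it to regression, and finally prove optimality. Norms are Euclidean or operator norms unless marked otherwise. A density $e^{-U}$ is *$\alpha$-strongly log-concave* if $U-\alpha\|\cdot\|^2/2$ is convex, with $+\infty$ allowed.

### 3.1 Regenerating a sample from small batches

Consider any target (3) on a compact convex set, with $\mu$ log-concave and each $g_i$ convex and continuously differentiable.

> **Algorithm 1 (One surrogate step from $\xi$, with batch size $b$).**
> 1. Draw $t\sim\mathrm{Gamma}(b+1,1)$. Let $\eta_i$ be $g_i(\xi)/\max(t,1)$, clipped to $[-\frac14,\frac14]$.
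> 2. For $l=1,\dots,b$, draw $i,j$ independently from $w$. Set $J_l=i$ with probability $(1-\eta_i+\eta_j)/2$, and $J_l=j$ otherwise.
> 3. Draw $(\xi',s)$ from (5) and return $\xi'$.

A step evaluates at most $2b$ of the functions $g_i$ and never evaluates $\bar g$. Suppose that $\Pi$ is $\alpha$-strongly log-concave, and define
$$
\Gamma(\xi)=\Big\|\sum_iw_i(\nabla g_i-\nabla\bar g)(\nabla g_i-\nabla\bar g)^T\Big\|,
\qquad
\Psi(\xi)=\max_i|g_i(\xi)|+\frac{\Gamma(\xi)}\alpha .
$$

**Theorem 3.1.** *Let $b\ge4$ and suppose that $\Pi(\Psi>b/216)\le\delta$. Let $M\ge b$ be an upper bound on $|g_i|+\|\nabla g_i\|^2/\alpha$ for all $i$ and $\xi$. Draw $\xi_0\sim\Pi$, and let $\xi_T$ result from $T\ge1$ steps of Algorithm 1. Then*
$$
d_{\rm TV}\big(\mathrm{Law}(\xi_0,\xi_T),\ \Pi\otimes\Pi\big)\le\sqrt{b\,2^{-T}}+3TM^2\sqrt{\delta+e^{-b/8}}.
$$

Neither the dimension nor $N$ appears in this bound, and the data are arbitrary. A crude value of $M$ is enough, because $\delta$ will be very small.

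### 3.2 Communication-efficient sampling in generalized linear models

Now let $z_i=(x_i,y_i)$ and $\ell_i(\theta)=\phi(x_i^T\theta)-y_ix_i^T\theta$. The model need not be well specified. Fix a known constant $K\ge1$.

**Assumption GA (Prior).** The prior has a log-concave density on a compact convex subset of $\{\|\theta\|\le K\}$.

This allows nonsmooth priors, such as the Laplace prior, and convex constraints.

**Assumption GB (Link).** The function $\phi$ satisfies $0<\phi''\le1$ and $|\phi'''|\le\phi''$.

This covers linear and logistic regression.

**Assumption GC (Data).** The variables $y$ and $v^Tx$, for every unit vector $v$, have sub-Gaussian norm at most $K$. Moreover, $\Sigma=\mathbb E[xx^T]\succeq I/K$, and $\mathrm{Var}(x^TAx)\le K\|A\|_F^2$ for every symmetric $A$.

The last condition holds, for example, for Gaussian covariates and for independent centered sub-Gaussian coordinates. The algorithm knows neither $\Sigma$ nor the law of the data.

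In the following, $L=C_0\log(N/\varepsilon)$, and the constants depend only on $K$ and $\phi$.

> **Algorithm 2 (Local posterior sampler).**
> 1. Approximate the posterior mode by proximal gradient rounds.
> 2. Start a pool with three draws from the chain in Appendix B.4.
> 3. While the pool has size $P<m$, take three disjoint blocks of $p=\lfloor P/3\rfloor$ draws and do the following.
>    - Let $\bar\theta$ be the mean of the first block. In one round, obtain $\sum_i\nabla\ell_i(\bar\theta)$ and $\sum_i\phi''(x_i^T\bar\theta)$.
>    - Form (4) with $w_i\propto\phi''(x_i^T\bar\theta)$ and with the second block as $\theta_1^\circ,\dots,\theta_p^\circ$.
>    - From the third block, run $T=\lceil2L\rceil$ steps of Algorithm 1 with $b=\lceil C(d\sqrt p+p)L^3\rceil$. Add the resulting $p$ points to the pool.
> 4. Return the first $m$ points of the pool.

To draw from $w$, the machine reads the stream and accepts observation $i$ with probability $\phi''(x_i^T\bar\theta)$.

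**Theorem 3.2.** *Under Assumptions GA–GC there is a constant $C$, depending only on $K$ and $\phi$, with the following property. If $0<\varepsilon\le1/4$ and*
$$
N\ge n\ge C\,(d\sqrt m+m)\log^4(N/\varepsilon),
$$
*then Algorithm 2 has error at most $\varepsilon$. It uses $O(\log N)$ rounds, in each of which $\mathcal M_1$ sends and receives $O(d\log(N/\varepsilon))$ bits.*

The theorem covers total sample sizes from $d\,\mathrm{polylog}(d)$ upward, including the range $N\ll d^2$. The number of machines enters only through $\log N$. We assume that the explicit local densities are sampled exactly. An approximate local sampler adds its own total variation errors.

### 3.3 A matching lower bound on the local sample size

A *$B$-bit protocol* is one whose output is a function of the local data, a random seed independent of the data, and a message with at most $2^B$ values. The message may depend arbitrarily on all the data and on the seed. This includes every interactive protocol in which $\mathcal M_1$ receives $B$ bits, however much it sends.

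**Theorem 3.3.** *There is a universal $c>0$ such that the following holds for $d\ge1/c$. Consider linear regression with the uniform prior on the unit ball, $x\sim\mathcal N(0,\Sigma)$, and independent $y\sim\mathcal N(0,1)$. Suppose that a $B$-bit protocol has error at most $1/4$ whenever $\frac12I\preceq\Sigma\preceq2I$. If*
$$
n+d\le c\min\Big\{N,\ d\sqrt{m/\log N}+m\Big\},\tag{6}
$$
*then $B+1\ge c\,d^2\min\{1,\ m/(n+d)\}$.*

Draws built from too few observations fit those observations unusually well. Under the true posterior no observation is fitted that well, so the pooled data expose the difference.

Under (6), the conclusion gives $B+1\ge(c/2)\,d\min\{d,\sqrt m\}$. Comparing this with the budget of Theorem 3.2 gives the threshold.

**Corollary 3.4.** *In the model of Theorem 3.3, allow $C_1d\log^2N$ bits, where $C_1$ is a sufficiently large constant. There are constants $c,C>0$ such that, if $\min\{d,\sqrt m\}\ge C\log^2N$ and $N\ge Cd$, the smallest local sample size $n^*$ permitting error $1/4$ satisfies*
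$$
c\min\Big\{N,\ d\sqrt{m/\log N}+m\Big\}\le n^*\le\min\Big\{N,\ C(d\sqrt m+m)\log^4N\Big\}.
$$

Some lower bound on $m$ is needed here, since a few draws could simply be sent in the message.

## 4 Discussion

A machine with $n$ observations, where $d\ll n\ll N$, can use a few global gradients to produce about $\min\{(n/d)^2,n\}$ draws from the full posterior. In general it cannot produce more. The sampler that attains this limit draws from one surrogate per block, and changes that surrogate at every step.

Several questions remain. We count observations and communication, and have not optimized local computation or the logarithmic factors. The lower bound is proved for the linear model only. Finally, the proofs use log-concavity, so they do not cover spike-and-slab priors with $d\gg N$. It is natural to ask whether the same law holds there, with the sparsity in place of $d$.

## Appendix A. Proofs of main results

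We write $\mathcal I$ for mutual information and use the following standard facts.

**(F1)** If $\Pi$ is $\alpha$-strongly log-concave on $\mathbb R^d$, then
$$
\frac\alpha2W_2^2(\nu,\Pi)\le\mathrm{KL}(\nu\|\Pi)\le\frac1{2\alpha}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\Pi}\Big\|^2 .
$$
A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$. The covariance is at most $I/\alpha$, and the expected squared distance to the mode is at most $d/\alpha$ (Bobkov and Ledoux, 2000; Durmus and Moulines, 2019).

**(F2)** Let $G_r$ be independent positive semidefinite $k\times k$ matrices of norm at most $\rho$. Then $\|\sum_rG_r\|\le C(\|\sum_r\mathbb EG_r\|+\rho L)$ with probability at least $1-ke^{-L}$ (Tropp, 2012). When the norm bound holds only with high probability, we apply this to $G_r\mathbf 1\{\|G_r\|\le\rho\}$.

**(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

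**(F4)** For $d\ge3$, a function on $SO(d)$ that is $\rho$-Lipschitz in Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-cdt^2/\rho^2}$ (Meckes, 2019, Chapter 5).

### A.1 Proof of Theorem 3.1

Put $\delta'=\delta+e^{-b/8}$. We may assume $\delta'\le1$. Let $\bar\Pi$ be the law of $\omega=(\xi,t)$, where $\xi\sim\Pi$ and $t\sim\mathrm{Gamma}(b+1,1)$ are independent. Given $\omega$, step 2 produces i.i.d. indices with law
$$
P_\omega(i)=\sum_jw_iw_j(1-\eta_i+\eta_j)=w_i(1-h_i),\qquad h_i=\eta_i-\sum_jw_j\eta_j\in[-\tfrac12,\tfrac12].
$$
Let $\mathbb Q(d\omega,J)=\bar\Pi(d\omega)P_\omega^{\otimes b}(J)$. Define the *ideal step* by replacing step 3 with a draw $\omega'=(\xi',t')$ from $\mathbb Q(\cdot\mid J)$. This is a Gibbs step, so it preserves $\Pi$.

Consider the good set
$$
\mathcal G=\{\Psi(\xi)\le b/216,\ t\ge b/2\}.
$$
The Gamma lower tail gives $\bar\Pi(\mathcal G^c)\le\delta'$. No clipping occurs near $\mathcal G$, so $h_i=(g_i-\bar g)/t$ there. The next two lemmas are proved in Appendix B.

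**Lemma A.1.** *If $J$ has its $\mathbb Q$-marginal law, the expected total variation distance between the actual and ideal laws of $\xi'$ given $J$ is at most $(2+2M)\delta'$.*

**Lemma A.2.** *Let $Y$ be jointly distributed with $\xi\sim\Pi$, and perform an ideal step with fresh randomness. Then*
$$
\mathcal I(Y;\xi')\le\tfrac12\mathcal I(Y;J)+16b^2M\delta'.
$$

Run the ideal chain and take $Y=\xi_0$. For the first batch,
$$
\mathcal I(Y;J)\le\mathbb E\,\mathrm{KL}(P_\omega^{\otimes b}\|w^{\otimes b})\le b.
$$
For a later batch drawn from $\xi_j$, data processing gives $\mathcal I(Y;J)\le\mathcal I(Y;\xi_j)$. Lemma A.2 therefore yields
$$
\mathcal I(\xi_0;\xi_T)\le b2^{-T}+32b^2M\delta'.
$$
By Pinsker's inequality, the ideal pair is within $\sqrt{b2^{-T}}+4b\sqrt{M\delta'}$ of $\Pi\otimes\Pi$.

Couple the actual and ideal chains until they first differ. The ideal chain is stationary, so by Lemma A.1 they differ within $T$ steps with probability at most $T(2+2M)\delta'$. Adding the two bounds and using $M\ge b\ge4$ proves the theorem. ∎

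### A.2 Proof of Theorem 3.2

Rescale by $u=\sqrt N\theta$ and $a_i=x_i/\sqrt N$. This leaves $\Psi$ unchanged. Let $u_*$ and $\hat u$ be the posterior mean and mode. The constants $c,C$ depend only on $K$ and $\phi$, and in particular not on $C_0$. By hypothesis we may assume
$$
N\ge n\ge C_*(d\sqrt m+m)L^4,\tag{7}
$$
with $C_*$ as large as needed. Call an event *likely* if it fails with probability at most $N^Ce^{-L}$. We need three lemmas, also proved in Appendix B.

**Lemma A.3.** *The following event $\mathcal E$, which depends only on $\mathcal D$, is likely.*

- *(a) $\|\sum_ia_ia_i^T\|\le C$, and $\|\sum_{i\in A}a_ia_i^T\|\le CdL/N$ whenever $|A|\le d$.*
- *(b) For all $\|u\|\le(K+1)\sqrt N$, we have $\sum_i\phi''(a_i^Tu)\ge cN$ and $\sum_i\phi''(a_i^Tu)a_ia_i^T\succeq cI$.*
- *(c) For all unit $\beta\in\mathbb R^N$, we have $\|\sum_i\beta_i(x_ix_i^T-\Sigma)\|_F^2\le C(N+d^2L^3)$.*
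- *(d) For all $i$, we have $|y_i|+|a_i^Tu_*|\le C\sqrt L$ and $|a_i^T(u_*-\hat u)|\le CL\sqrt{d/N}$.*

**Lemma A.4.** *On $\mathcal E$, given an anchor within distance 1 of $\hat u$ and the global gradient there, the chain of Appendix B.4 returns a draw within $N^Ce^{-L/2}$ of $\pi$ in total variation. It is likely to read at most $CdL^3$ stream elements.*

**Lemma A.5.** *On $\mathcal E$, suppose that the three blocks in a stage of Algorithm 2 consist of independent draws from $\pi$. Let $\bar u$ be the anchor and $\xi_0$ the third block. Then it is likely that*
$$
\max_i|a_i^T\bar u|\le C\sqrt L\qquad\text{and}\qquad\Psi(\xi_0)\le C(d\sqrt p+p)L^3 .
$$

Fix data in $\mathcal E$, and suppose at first that the stream is infinite and the messages are exact.

*Initialization.* By (a) and (b), the Hessian of $\sum_i\ell_i$ lies between $cI$ and $CI$ on the parameter set. Hence $\pi^{\otimes p}$ is $c$-strongly log-concave, and the proximal gradient map contracts by a constant factor. The parameter set has diameter $O(\sqrt N)$, so $O(\log N)$ rounds give the anchor required by Lemma A.4. Three independent runs of that chain start the pool.

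*One stage.* Suppose that the pool is exactly i.i.d. from $\pi$. Condition on everything in it except the third block, and apply Theorem 3.1 with $\Pi=\pi^{\otimes p}$.

Assumption GB gives $\phi''(z)\ge\phi''(0)e^{-|z|}$. So when the first bound of Lemma A.5 holds, $1/w_i\le CNe^{C\sqrt L}$, and we may take $M=N^Ce^{C\sqrt L}$. By the second bound and the choice of $b$, the conditional probability $\delta$ has expectation at most $N^Ce^{-L}$. Theorem 3.1 and Jensen's inequality now show that the enlarged pool is within
$$
\sqrt{b2^{-T}}+N^Ce^{C\sqrt L-L/2}\le N^Ce^{-L/4}
$$
of an i.i.d. sample.

*All stages.* Each stage is a Markov kernel applied to the pool, so the errors add. Each stage multiplies the pool size by at least $6/5$, so there are $O(\log m)$ stages, with one round each. Summing a geometric series, they need $O((d\sqrt m+m)L^4)$ draws from $w$. By (b), a stream element is accepted with probability at least $c$. By (7) and a Chernoff bound, it is likely that at most $n$ stream elements are read in all. The finite stream therefore adds only $N^Ce^{-L}$ to the error.

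*Finite precision.* Round each announced point, and each individual summand of the global sums, up to a multiple of $2^{-\lceil2L\rceil}$. The sums then remain independent of the allocation, and need $O(L)$ bits per coordinate. Define $w$ from the rounded curvatures. There are three effects.

1. The announced points move by at most $N^Ce^{-L}$. This is absorbed by the proximal contraction and by the bounds of Appendix B.5.
2. When $\max_i|a_i^T\bar u|\le C\sqrt L$, the curvatures change by a factor $1+O(e^{-L/2})$. This is absorbed in the remainder in (14).
3. The gradient error changes each local density by a factor $\exp(\pm N^Ce^{-L})$.

Outside $\mathcal E$ we truncate the messages to the same length. The total error is at most $N^Ce^{-L/4}$, which is at most $\varepsilon$ when $C_0$ is large. ∎

### A.3 Proof of Theorem 3.3

In this proof, $C,c_1,c_2$ are universal constants that do not depend on the $c$ in (6), which is chosen last. We may assume $m\le N$ by discarding draws. Give $\mathcal M_1$ another $d$ observations and rename $n+d$ as $n$. Then $d\le n\le cN$, and at least one of the following holds:
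$$
\text{(I)}\quad n\le2c\,d\sqrt{m/\log N},\qquad\qquad\text{(II)}\quad n\le2c\,m .
$$
Let $H$ and $H_1$ be the global and local sample covariance matrices, and let $\hat\theta$ be the least squares estimator.

*A random covariance.* Let $\nu=16d$, and draw $\nu\Sigma^{-1}$ from the standard Wishart law with $\nu$ degrees of freedom. Put
$$
q=\nu+n,\qquad V=\nu I+nH_1,\qquad W=V^{1/2}\Sigma^{-1}V^{1/2}.
$$
By conjugacy, $W$ is standard Wishart with $q$ degrees of freedom, and is independent of the local data and the seed. Define
$$
\kappa=\frac{\operatorname{tr}W^{-1}}d,\qquad F=W^{-1}-\kappa I,\qquad E=V^{1/2}FV^{1/2}=\Sigma-\kappa\nu I-\kappa nH_1 .
$$
With probability at least $0.95$, all of the following hold:

- $\frac12I\preceq\Sigma\preceq2I$, $\ \frac14I\preceq H\preceq4I$, $\ \|V\|\le Cn$ and $\|\hat\theta\|\le\frac12$;
- $\|H^{-1}-\Sigma^{-1}\|_F\le Cd/\sqrt N$;
- $\frac q2I\preceq W\preceq2qI$ and $\|W-qI\|\le C\sqrt{nd}$;
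- $\sum_{i\ne j}W_{ij}^2\ge nd^2/C$.

The first three items are standard Gaussian matrix bounds (Vershynin, 2018). For the last, split the Gaussian matrix generating $W$ into two column blocks $G_1,G_2$ of nearly equal size. Given $G_1$ with $G_1^TG_1\succeq qI/2$, the variable $\|G_1^TG_2\|_F^2$ dominates $(q/2)\chi^2_{\lfloor d^2/4\rfloor}$.

On this event $\kappa q\le2$, $\|F\|\le C\sqrt d\,n^{-3/2}$ and $\|E\|_F\le Cd/\sqrt n$. If $\lambda_i$ are the eigenvalues of $W$, then
$$
\langle E,\Sigma^{-1}\rangle=\langle F,W\rangle
=-\frac1{2d}\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}
\le-\frac{\sum_{i\ne j}W_{ij}^2}{\|W\|^2}\le-c_1\frac{d^2}n.\tag{8}
$$
By Cauchy–Schwarz,
$$
|\langle E,H^{-1}-\Sigma^{-1}\rangle|\le\frac{Cd^2}{\sqrt{nN}}\le C\sqrt c\;\frac{d^2}n.\tag{9}
$$

*A test that valid draws pass.* Put $m'=\lfloor m/2\rfloor$ and
$$
Q=\frac N{2m'}\sum_{r=1}^{m'}(\theta_{2r}-\theta_{2r-1})(\theta_{2r}-\theta_{2r-1})^T,\qquad\Delta=Q-H^{-1}.
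$$
When $H$ and $\hat\theta$ satisfy the bounds above, $\pi^{\otimes m}$ is within $me^{-N/C}$ of $\mathcal N(\hat\theta,(NH)^{-1})^{\otimes m}$. Under the latter law, $Q$ is the sample covariance of $m'$ independent $\mathcal N(0,H^{-1})$ vectors. Second moments give, with probability at least $0.98$,
$$
\|\Delta\|_F\le\frac{Cd}{\sqrt m},\qquad|\operatorname{tr}\Delta|+|\langle\Sigma,\Delta\rangle|\le C\sqrt{\frac dm}.\tag{10}
$$
In case (I) we have $m\ge\log N$. Chi-squared tails and a union bound then give, with probability at least $0.98$,
$$
|x_i^T\Delta x_i|\le C\sqrt{\frac{\log N}m}\;x_i^TH^{-1}x_i\qquad\text{for all }i\le N.\tag{11}
$$
Statements (10) and (11) involve only $\Sigma$, the pooled data and the draws. Since the protocol has error at most $1/4$, its output satisfies (10), and (11) in case (I), together with all the bounds on the data, with probability at least $1/2$.

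In case (I), average (11) over the *local* observations. Since $\operatorname{tr}(H_1H^{-1})\le Cd$, this gives $|\langle H_1,\Delta\rangle|\le Cd\sqrt{\log N/m}$. With (10) and the formula for $E$,
$$
|\langle E,\Delta\rangle|\le Cd\sqrt{\log N/m}\le Cc\,d^2/n.
$$
In case (II), Cauchy–Schwarz gives $|\langle E,\Delta\rangle|\le Cd^2/\sqrt{nm}\le C\sqrt c\,d^2/n$.

Let $\widetilde Q=V^{1/2}QV^{1/2}-qI$. Since $\operatorname{tr}F=0$, we have $\langle F,\widetilde Q\rangle=\langle E,Q\rangle$. Also,
$$
\|\widetilde Q\|_F\le\|V\|\,\|Q-\Sigma^{-1}\|_F+\|W-qI\|_F.
$$
Combine these facts with (8) and (9), and take $c$ small. With probability at least $1/2$,
$$
\langle F,\widetilde Q\rangle\le-\frac{c_1d^2}{2n},\qquad\|F\|\le\frac{C\sqrt d}{n^{3/2}},\qquad\|\widetilde Q\|_F\le\frac{Cnd}{\sqrt{\min(m,n)}}.\tag{12}
$$

*Counting messages.* Fix one value of the message. The resulting $\widetilde Q$ is a function of the local data and the seed, so it is independent of $F$. The law of $F$ is unchanged if we replace it by $OFO^T$, with $O$ Haar distributed on $SO(d)$. The function $O\mapsto\langle OFO^T,\widetilde Q\rangle$ has mean zero and Lipschitz constant at most $2\|F\|\,\|\widetilde Q\|_F$. By (F4), the event (12) has probability at most
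$$
\exp\{-c_2d^2\min(m,n)/n\}
$$
for this message. A union bound over messages gives $2^B\exp\{-c_2d^2\min(m,n)/n\}\ge1/2$, which proves the theorem. ∎

## Appendix B. Proofs of the auxiliary results

### B.1 Proof of Lemma A.1

For $t\in\mathbb R$, define the finite measure
$$
\mathbb S(d\xi,dt,J)=\Pi(d\xi)\,\frac{e^{-t}}{b!}\prod_{l=1}^bw_{J_l}\big(t+\bar g(\xi)-g_{J_l}(\xi)\big)_+\,dt .
$$
In the variable $s=t+\bar g(\xi)$, its conditional law given $J$ is exactly (5). On $\mathcal G$ it coincides with $\mathbb Q$.

The function $\Phi(\xi,s)=\max_{i\le N}g_i(\xi)-s$ is convex. Put
$$
V_J(\tau)=\mathbb S(\{\Phi\le\tau\},J),\qquad G_J=\mathbb S(\mathcal G,J)=\mathbb Q(\mathcal G,J).
$$
These quantities have four properties.

1. By (F3), $V_J$ is log-concave in $\tau$.
2. On $\mathcal G$ we have $\Phi\le b/108-b/2\le-1$, so $G_J\le V_J(-1)$. Moreover, $\sum_JG_J\ge1-\delta'$.
3. On $\{\Phi\le0\}$ we have $t\ge0$, and the positive parts can be dropped. Summing the product over $J$ gives $t^b$, so $\sum_JV_J(0)\le1$.
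4. The density vanishes unless $s\ge-M$. So $V_J(2M)$ is the total mass of $\mathbb S(\cdot,J)$.

For $G_J>0$, put $\rho_J=G_J/V_J(0)\le1$. The first two properties give $V_J(2M)\le V_J(0)\rho_J^{-2M}$.

Consider the two joint laws of $(\omega',J)$, actual and ideal. The $\mathbb Q$-probability of $J$ is at least $G_J$. Hence both laws dominate the restriction of $\mathbb S(\cdot,J)\,G_J/V_J(2M)$ to $\mathcal G$. By Bernoulli's inequality, their common mass is at least
$$
\sum_J\frac{G_J^2}{V_J(2M)}\ge\sum_JV_J(0)\rho_J^{2+2M}
\ge(2+2M)\sum_JG_J-(1+2M)\sum_JV_J(0)\ge1-(2+2M)\delta',
$$
where the sums run over $G_J>0$. The two laws have the same $J$-marginal, so the claim follows. ∎

### B.2 Proof of Lemma A.2

Use the coordinates $(\sqrt\alpha\,\xi,\sqrt{2t})$ for $\omega$. The variable $\tau=\sqrt{2t}$ has density proportional to $\tau^{2b+1}e^{-\tau^2/2}$, so $\bar\Pi$ is 1-strongly log-concave. The functions $h_i$ are Lipschitz. Put
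$$
\Lambda(\omega)=b\,\Big\|\sum_iw_i\nabla h_i\nabla h_i^T\Big\|.
$$
Almost everywhere $\|\nabla\eta_i\|^2\le M+1$, so $\Lambda\le2bM$. On $\mathcal G$, differentiating $h_i=(g_i-\bar g)/t$ gives
$$
\Lambda\le b\Big(\frac\Gamma{\alpha t^2}+\frac{2\max_ig_i^2}{t^3}\Big)\le\frac4{216}+\frac{16}{216^2}\le\frac1{36}.
$$

Fix $Y=y$, and let $f(J)=\mathbb P(J\mid y)/\mathbb P(J)$. Given $y$, the density of $\omega'$ with respect to $\bar\Pi$ is
$$
\psi(\omega)=\sum_JP_\omega^{\otimes b}(J)f(J).
$$
Given $y$ and $\omega'=\omega$, the batch has law $q=P_\omega^{\otimes b}f/\psi(\omega)$. Let $q_l$ be its marginals. Scores have mean zero, so
$$
\nabla\log\psi(\omega)=\sum_{l=1}^b\sum_i\{q_l(i)-P_\omega(i)\}\,\nabla\log P_\omega(i).
$$
Apply Cauchy–Schwarz in each direction, using $P_\omega(i)\ge w_i/2$. This gives
$$
\|\nabla\log\psi(\omega)\|^2\le2\Lambda(\omega)\sum_l\chi^2(q_l\|P_\omega).\tag{13}
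$$

After division by $\prod_lw_{J_l}$, both $\mathbb P(J\mid y)$ and $\mathbb P(J)$ are averages of products whose factors lie in $[\frac12,\frac32]$. Changing one index of $J$ therefore changes each by a factor of at most 3, and changes $f$ by a factor of at most 9. It follows that $q_l\le9P_\omega$. Since $z\log z-z+1\ge(z-1)^2/18$ on $[0,9]$,
$$
\chi^2(q_l\|P_\omega)\le\min\{8,\ 18\,\mathrm{KL}(q_l\|P_\omega)\}.
$$
Relative entropy with respect to a product measure is superadditive, so $\sum_l\mathrm{KL}(q_l\|P_\omega)\le\mathrm{KL}(q\|P_\omega^{\otimes b})$. The expectation of the right side over $(Y,\omega')$ is $\mathcal I(Y;J\mid\omega')$. This is at most $\mathcal I(Y;J)$, because $Y\to J\to\omega'$ is a Markov chain.

Now apply the log-Sobolev inequality in (F1) and then (13). Split the expectation according to whether $\omega'\in\mathcal G$, and recall that $\omega'\sim\bar\Pi$. We obtain
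$$
\mathcal I(Y;\xi')\le\mathcal I(Y;\omega')\le\frac{18}{36}\,\mathcal I(Y;J)+2bM\cdot8b\cdot\delta'. \qquad∎
$$

### B.3 Proof of Lemma A.3

(a) For fixed $A$, the sub-Gaussian matrix bound gives $\|\sum_{i\in A}x_ix_i^T\|\le C(d+|A|+t)$ with probability at least $1-e^{-t}$ (Vershynin, 2018, Chapter 4). Take $t=L$ for the full index set. For the sets of size $d$, take $t=d\log N+L$ and use a union bound.

(b) The Paley–Zygmund inequality and sub-Gaussian tails give constants $c_1,C_1$ such that every set
$$
\{x:\ |x^Tv|\ge c_1,\ |x^T\theta|\le C_1\},\qquad\|v\|=1,\quad\|\theta\|\le K+1,
$$
has probability at least $c_1$. These sets form a class of VC dimension $O(d)$. It is therefore likely that their empirical frequencies are uniformly within $C\sqrt{(d+L)/N}\le c_1/2$ of their probabilities (Vershynin, 2018, Chapter 8). On such a set $\phi''(x^T\theta)\ge\phi''(0)e^{-C_1}$, which gives both claims.

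(c) View $B_i=x_ix_i^T-\Sigma$ as vectors in the space of symmetric matrices. Their covariance operator has norm at most $K$, by GC. By (a), $\|B_i\|_F^2\le Cd^2L^2$. Fact (F2) gives $\|\sum_iB_i\otimes B_i\|\le C(N+d^2L^3)$, which is equivalent to (c).

(d) Let $\pi^{(i)}$ be the posterior without observation $i$, with mean $u_*^{(i)}$ and mode $\hat u^{(i)}$. These are independent of $z_i$, and the two points have norm at most $K\sqrt N$. It is therefore likely that, for every $i$,
$$
|y_i|+|a_i^Tu_*^{(i)}|+|a_i^T\hat u^{(i)}|\le C\sqrt L,\qquad
|a_i^T(u_*^{(i)}-\hat u^{(i)})|\le C\sqrt{L/N}\,\|u_*^{(i)}-\hat u^{(i)}\|.
$$
By (a), (b) and (7), both $\pi$ and $\pi^{(i)}$ are $(c/2)$-strongly log-concave. Hence $\|u_*^{(i)}-\hat u^{(i)}\|\le C\sqrt d$.

Note that $\nabla\ell_i(u)=\{\phi'(a_i^Tu)-y_i\}a_i$ and $|\phi'(z)|\le C+|z|$. Strong convexity and (F1) give, respectively,
$$
\|\hat u-\hat u^{(i)}\|^2\le C\|\nabla\ell_i(\hat u^{(i)})\|^2\le CL\|a_i\|^2,
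$$
$$
\|u_*-u_*^{(i)}\|^2\le W_2^2(\pi^{(i)},\pi)\le C\,\mathbb E_{\pi^{(i)}}\|\nabla\ell_i\|^2\le CL\|a_i\|^2 .
$$
Restoring observation $i$ thus changes each inner product with $a_i$ by at most $C\sqrt L\|a_i\|^2\le CL\sqrt{d/N}$. This proves (d). ∎

### B.4 The initial chain and proof of Lemma A.4

Let $\bar u$ be the anchor. Let $\mathcal B$ be the part of the parameter set within distance $C\sqrt{dL}$ of $\bar u$. By (F1), we may choose $C$ so that $\pi(\mathcal B^c)\le e^{-L}$. For a large constant $C_1$, put
$$
R=C_1L\sqrt{d/N},\qquad A(u)=\{i:\ |a_i^T(u-\bar u)|>R\}.
$$
By (F1) and parts (a) and (d) of Lemma A.3, it is likely under $\pi$ that $A(u)$ is empty. For *every* $u\in\mathcal B$ we have $|A(u)|<d$. Otherwise, applying (a) to $d$ of its elements would give $dR^2\le Cd^2L^2/N$, which is false for large $C_1$.

Fix a smooth function $\varrho:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define
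$$
\widetilde D_i(u)=D_i(u)\,\varrho\big(a_i^T(u-\bar u)/R\big),\qquad
\widetilde\pi\propto\mathbf 1_{\mathcal B}\,\mu_0\exp\Big\{-\sum_i\widetilde D_i\Big\}.
$$
As a function of $a_i^Tu$, the term $\widetilde D_i$ takes values in $[0,2R^2]$. Its first two derivatives are bounded by $CR$ and $C$. On $\mathcal B$, the Hessians of $\sum_i\widetilde D_i$ and $\sum_iD_i$ therefore differ in norm by at most
$$
C\Big\|\sum_{i\in A(u)}a_ia_i^T\Big\|\le CdL/N.
$$
So $\widetilde\pi$ is $(c/2)$-strongly log-concave. The two sums have equal gradients when $A(u)$ is empty, and both gradients are bounded by $N^C$. The log-Sobolev inequality gives $\mathrm{KL}(\pi(\cdot\mid\mathcal B)\,\|\,\widetilde\pi)\le N^Ce^{-L}$. Consequently $d_{\rm TV}(\pi,\widetilde\pi)\le N^Ce^{-L/2}$.

We sample $\widetilde\pi$ using the Poisson augmentation of Zhang and De Sa (2019). Put $\lambda=C_2R^2$ with $C_2\ge4$, and let $r_i(u)=\lambda-\widetilde D_i(u)\in[\lambda/2,\lambda]$. Starting anywhere in $\mathcal B$, repeat the following $\lceil2L\rceil$ times.

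1. Draw independent counts $k_i\sim\mathrm{Poisson}(r_i(u))$. To do so, read a $\mathrm{Poisson}(N\lambda)$ number of stream elements, and keep each occurrence of $i$ with probability $r_i(u)/\lambda$.
2. Draw the next $u$ from the density proportional to $\mathbf 1_{\mathcal B}(u)\,\mu_0(u)\prod_ir_i(u)^{k_i}$.

The Poisson factor $\exp(-\sum_ir_i)$ cancels $\exp(-\sum_i\widetilde D_i)$ up to a constant. This is therefore a Gibbs kernel $\mathsf P$ preserving $\widetilde\pi$. The relative entropy between the laws of the counts at $u$ and at $u'$ is at most
$$
\sum_i\frac{\{r_i(u)-r_i(u')\}^2}{r_i(u')}\le\frac{CR^2}\lambda\|u-u'\|^2 .
$$
Use data processing, convexity of relative entropy along an optimal coupling, and (F1). For large $C_2$,
$$
\mathrm{KL}(\nu\mathsf P\|\widetilde\pi)\le\frac C{C_2}W_2^2(\nu,\widetilde\pi)\le\frac12\mathrm{KL}(\nu\|\widetilde\pi).
$$
The first inequality bounds the relative entropy after one step by $CdL$, and every later step halves it. Pinsker's inequality gives the stated accuracy. The number of stream elements read is Poisson with mean of order $dL^3$, which gives the last claim. ∎

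### B.5 Proof of Lemma A.5

Write $u_r^\circ$ and $u_r$ for the second and third blocks. For $v\in\mathbb R^d$, put $[v]=\|v\|+\max_i|x_i^Tv|$. By (F1) and $\|x_i\|^2\le CdL$, it is likely that, for all $r$,
$$
[u_r-u_*]+[u_r^\circ-u_*]\le CL\sqrt d,\qquad[\bar u-u_*]\le CL\sqrt{d/p}.
$$
With part (d) of Lemma A.3, this gives $\max_i|a_i^T\bar u|\le C\sqrt L$. It also shows that $z_{ir}=a_i^T(u_r-\bar u)$ satisfies $|z_{ir}|\le CL\sqrt{d/N}\le1$, and likewise for the second block.

*The size of $g_i$.* Assumption GB implies $e^{-|z|}\le\phi''(z_0+z)/\phi''(z_0)\le e^{|z|}$. Since $w_i\ge\phi''(a_i^T\bar u)/N$, we get
$$
0\le D_i(u_r)/w_i\le CNz_{ir}^2\le CdL^2,
$$
and likewise for $u_r^\circ$. Given $\bar u$, these $2p$ variables are i.i.d. Truncate them at $CdL^2$ and apply Hoeffding's inequality to the $p$ differences. It is then likely that
$$
\max_i|g_i(\xi_0)|\le Cd\sqrt p\,L^{5/2}.
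$$

*The size of $\Gamma$.* Put $\gamma=N^{-1}\sum_i\phi''(a_i^T\bar u)\le1$. The same ratio bound gives
$$
\nabla_{u_r}g_i=\gamma\big\{x_ix_i^T(u_r-\bar u)+Ne_{ir}a_i\big\},\qquad|e_{ir}|\le CdL^2/N.\tag{14}
$$
A covariance matrix is at most the second moment about any fixed vector. We take that vector to have blocks $\gamma\Sigma(u_r-\bar u)$. Also, $w_i\le C/N$ by (b). For unit $\beta\in\mathbb R^N$, write $B_\beta=\sum_i\beta_i(x_ix_i^T-\Sigma)$. A matrix and its transpose have the same norm, so
$$
\Gamma(\xi_0)\le\frac CN\sup_{\|\beta\|=1}\sum_{r=1}^p\bigg\{\|B_\beta(u_r-u_*)\|^2+\|B_\beta(\bar u-u_*)\|^2+\Big\|N\sum_i\beta_ie_{ir}a_i\Big\|^2\bigg\}.
$$
By (a), $\|B_\beta v\|\le C\sqrt N\,[v]$ for every $v$. The second terms therefore sum to at most $CNdL^2$. By (a) and (14), the third terms sum to at most $Cpd^2L^4$.

For the first terms, write $\|B_\beta(u_r-u_*)\|^2=\beta^TG_r\beta$. The $G_r$ are i.i.d. positive semidefinite $N\times N$ matrices, and it is likely that $\|G_r\|\le CNdL^2$ for all $r$. The posterior covariance is at most $CI$, so (c) gives
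$$
\|\mathbb EG_r\|\le C\sup_{\|\beta\|=1}\|B_\beta\|_F^2\le C(N+d^2L^3).
$$
By (F2), it is likely that $\|\sum_rG_r\|\le C\{p(N+d^2L^3)+NdL^3\}$.

Collecting the three bounds,
$$
\Gamma(\xi_0)\le C\Big(p+dL^3+\frac{pd^2L^4}N\Big)\le C\big(p+dL^3+d\sqrt p\big),
$$
where the last step uses (7) and $p\le m$. Since $\alpha\ge c$, this and the bound on $\max_i|g_i|$ prove the lemma. ∎
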